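# Short proofs of hidden regular variation in additive models and of limits for conditional excess risk measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding a lighter-tailed, tail dependent vector to an independent heavy-tailed vector with independent components produces hidden regular variation, provided that joint extremes of the heavier vector are rare enough. Das and Fasen-Hartmann proved this for the bivariate sum and, under further marginal conditions, for three functions of it used in systemic risk. We derive their whole theorem, with two formulas for limit measures corrected, from one pointwise inequality. We also give direct proofs of their limits for the Marginal Expected Shortfall, in additive models under moment and index restrictions and in copula models under their tail integrability condition. Examples show that an index inequality asserted with the copula result is false. They also show that the companion result for the Marginal Mean Excess needs a different hypothesis, under which we prove it.

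*Keywords:* additive models, copula models, expected shortfall, hidden regular variation, mean excess, systemic risk

## 1. Introduction

Two heavy-tailed risks may rarely be large together and still affect each other in the tail. Multivariate regular variation misses this effect, because its limit measure then lives on the axes. *Hidden regular variation* [11] detects it through a second limit on a smaller scale. For a non-negative vector $\mathbf Z=(Z_1,Z_2)$, the effect is quantified by the *Marginal Expected Shortfall* and the *Marginal Mean Excess*,
$$
\mathrm{MES}(p)=\mathrm E\{Z_1\mid Z_2>\mathrm{VaR}_{1-p}(Z_2)\},\qquad
\mathrm{MME}(p)=\mathrm E\{(Z_1-\mathrm{VaR}_{1-p}(Z_2))_+\mid Z_2>\mathrm{VaR}_{1-p}(Z_2)\},
$$
where $\mathrm{VaR}_{1-p}$ denotes the $(1-p)$-quantile. The MES was studied as $p\downarrow0$ by Cai et al. [2] under tail dependence, and by Cai and Musta [3] and Das and Fasen-Hartmann [4] under asymptotic tail independence.

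Additive models $\mathbf Z=\mathbf Y+\mathbf V$ with hidden regular variation were proposed by Weller and Cooley [13] and analyzed by Das and Resnick [7]. Das and Fasen-Hartmann [5, Theorem 3.3] allowed unequal marginal tails and treated sums, minima and maxima of the components; their later work [6] concerns more general sums. The proof in [5] cites Jessen and Mikosch [9] for regular variation and refers to [7, Proposition 3.2] for the hidden limit of $\mathbf Z$. The latter argument splits an expectation over four events according to the sizes of $Y_1$ and $Y_2$, and then lets a truncation level tend to zero. Versions of it are carried out again for the minimum and the maximum.

Our main purpose is a simpler proof of this theorem. As in [7], and in the usual proof of Slutsky's lemma, we compare a uniformly continuous test function at two points. The difference is that we keep the modulus of continuity inside the expectation, where independence turns it into a factor tending to zero. The four events and the second limit disappear. The resulting lemma is applied twice, with $\mathbf Y$ and $\mathbf V$ exchanged, and gives both limits for all four vectors.

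We also treat the risk limits of [5]. For additive models, one expectation bound replaces Proposition 4.5 of [5] and the subsequent case analysis. For copula models, the proof in [5] passes through hidden regular variation, using an omitted extension of a proof of Hua et al. [8] and then the limit theorems of [4]. We apply the integral representation used in [3, 4] directly to the copula, which makes that passage unnecessary. Some assertions of [5] need correction, and each change is stated and justified below. All numbering and comments refer to the February 2018 version of [5].

Section 2 fixes notation. Section 3 proves the theorem on additive models, and Section 4 deals with the risk measures. Section 5 concludes.

## 2. Preliminaries

Random vectors take values in $[0,\infty)^2$. We use the maximum norm and its distance $d$, and put
$$
\mathbb E=[0,\infty)^2\setminus\{\mathbf 0\},\qquad \mathbb E_0=(0,\infty)^2,\qquad H=[0,\infty)\times\{0\}.
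$$

### 2.1. Survival copulas

If $\mathbf Z$ has continuous margins $F_1,F_2$, its survival copula $\widehat C$ is determined by $\Pr(Z_1>x,Z_2>y)=\widehat C(\overline F_1(x),\overline F_2(y))$, where $\overline F_i=1-F_i$. Following [5], we call $(\kappa,\tau)\in(0,\infty)^2$ an *upper tail order pair* if $\widehat C(s,s^\tau)\sim s^\kappa\ell(s)$ as $s\downarrow0$, with $\ell$ slowly varying. The *upper tail order function*, when it exists, is the finite limit
$$
T(x,y)=\lim_{s\downarrow0}\frac{\widehat C(sx,s^\tau y)}{\widehat C(s,s^\tau)},\qquad x,y>0.
$$

### 2.2. Regular variation and hidden regular variation

We use three classical facts about the classes $\mathcal{RV}_\rho$ of regularly varying functions [1].

- If $f\in\mathcal{RV}_\rho$, then $f(u)=u^{\rho+o(1)}$.
- If $f\in\mathcal{RV}_\rho$ is non-decreasing and $\rho>0$, then $f^{\leftarrow}\in\mathcal{RV}_{1/\rho}$.
- If $f\in\mathcal{RV}_{-\beta}$ with $\beta>1$, then $\int_M^\infty f(xt)/f(t)\,\mathrm dx\to M^{1-\beta}/(\beta-1)$ (Karamata's theorem).

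For a closed cone $S\ni\mathbf 0$, let $\mathcal U(S)$ be the class of bounded, uniformly continuous functions on $[0,\infty)^2$ that vanish on $\{d(\cdot,S)\le\epsilon\}$ for some $\epsilon>0$. We write $\mathbf X\in\mathcal{MRV}(\alpha,b,\nu,[0,\infty)^2\setminus S)$ if
$$
\lim_{t\to\infty}t\,\mathrm Ef(\mathbf X/b(t))=\nu(f)\qquad\text{for all } f\in\mathcal U(S).
$$
Here $b\in\mathcal{RV}_{1/\alpha}$ increases to infinity, and $\nu$ is a non-zero measure, finite on sets bounded away from $S$ and homogeneous of order $-\alpha<0$. By the Portmanteau theorem [10, Theorem 2.1], this is the usual definition through $\mathbb M$-convergence.

It is standard [10, 12] that, for $S=\{\mathbf 0\}$ or $S$ the union of the axes,
$$
b^{\leftarrow}(u)\Pr(X_1>xu,X_2>yu)\to\nu((x,\infty)\times(y,\infty)),\qquad x,y>0. \tag{1}
$$
For $S=\{\mathbf 0\}$, moreover, $\Pr(\|\mathbf X\|>\cdot)\in\mathcal{RV}_{-\alpha}$, and $t\Pr(\|\mathbf X\|>\epsilon b(t))$ has a positive finite limit for every $\epsilon>0$.

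A vector in $\mathcal{MRV}(\alpha,b,\nu,\mathbb E)$ belongs to $\mathcal{HRV}(\alpha_0,b_0,\nu_0)$ if it is also in $\mathcal{MRV}(\alpha_0,b_0,\nu_0,\mathbb E_0)$ and $b(t)/b_0(t)\to\infty$.

## 3. Hidden regular variation in additive models

**Model A.** Let $\mathbf Z=\mathbf Y+\mathbf V$, where:

- **(A1)** $\mathbf Y\in\mathcal{MRV}(\alpha,b,\nu,\mathbb E)$ has independent components.
- **(A2)** $\mathbf V\in\mathcal{MRV}(\alpha_0,b_0,\nu_0,\mathbb E)$ with $\alpha_0\ge\alpha$ and $\nu_0(\mathbb E_0)>0$, and $\Pr(\|\mathbf V\|>u)=o(\Pr(\|\mathbf Y\|>u))$.
- **(A3)** $\mathbf Y$ is independent of $\mathbf V$.
- **(A4)** For some $\alpha^*>\alpha_0-\alpha$, either $\overline F_{Y_2}\in\mathcal{RV}_{-\alpha^*}$ or $\overline F_{Y_2}(u)=o(u^{-\alpha^*})$.

Consider the maps
$$
\varphi^+(\mathbf z)=(z_1+z_2,z_2),\qquad \varphi^{\min}(\mathbf z)=(z_1,z_1\wedge z_2),\qquad \varphi^{\max}(\mathbf z)=(z_1\vee z_2,z_2).
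$$
For $\bullet\in\{+,\min,\max\}$ put $\mathbf Z^\bullet=\varphi^\bullet(\mathbf Z)$ and
$$
\nu_0^\bullet(A)=\nu_0(\{\mathbf v\in\mathbb E:\varphi^\bullet(\mathbf v)\in A\}),\qquad A\in\mathcal B(\mathbb E_0). \tag{2}
$$

**Theorem 3.1** ([5, Theorem 3.3]). *In Model A the following hold.*

(a) $\mathbf Z\in\mathcal{MRV}(\alpha,b,\nu,\mathbb E)\cap\mathcal{HRV}(\alpha_0,b_0,\nu_0|_{\mathbb E_0})$.

(b) *If $Y_2\equiv0$, then* $\mathbf Z^+\in\mathcal{MRV}(\alpha,b,\nu,\mathbb E)\cap\mathcal{HRV}(\alpha_0,b_0,\nu_0^+)$.

(c) *If $\liminf_{u\to\infty}\Pr(Y_1>u)/\Pr(Y_2>u)>0$, then* $\mathbf Z^{\min}\in\mathcal{MRV}(\alpha,b,\nu^{\min},\mathbb E)\cap\mathcal{HRV}(\alpha_0,b_0,\nu_0^{\min})$, *where* $\nu^{\min}=\nu(\cdot\cap H)$.

(d) *If $Y_2\equiv0$, then* $\mathbf Z^{\max}\in\mathcal{MRV}(\alpha,b,\nu,\mathbb E)\cap\mathcal{HRV}(\alpha_0,b_0,\nu_0^{\max})$.

All eight limits come from the next lemma. It says that an independent summand is invisible away from a cone, however heavy its tail, as long as it stays close to that cone.

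**Lemma 3.2.** *Let $\mathbf X\in\mathcal{MRV}(\gamma,c,\mu,\mathbb E)$ and $\mathbf W$ be independent. Let $S\ni\mathbf 0$ be a closed cone with $\Pr(d(\mathbf W,S)>u)=o(\Pr(\|\mathbf X\|>u))$. Then*
$$
\lim_{t\to\infty}t\,\mathrm Eh\big((\mathbf X+\mathbf W)/c(t)\big)=\mu(h)\qquad\text{for all } h\in\mathcal U(S).
$$

*Proof.* Let $h$ vanish on $\{d(\cdot,S)\le2\epsilon\}$, and let $\omega(r)=\sup\{|h(\mathbf y)-h(\mathbf z)|:\|\mathbf y-\mathbf z\|\le r\}$. For all $\mathbf x,\mathbf w\in[0,\infty)^2$,
$$
|h(\mathbf x+\mathbf w)-h(\mathbf x)|\le\omega(\|\mathbf w\|)\,\mathbf 1_{\{\|\mathbf x\|>\epsilon\}}+\|h\|_\infty\mathbf 1_{\{d(\mathbf w,S)>\epsilon\}}. \tag{3}
$$
This is clear if $\|\mathbf x\|>\epsilon$. If $\|\mathbf x\|\le\epsilon$, then $h(\mathbf x)=0$, and also $h(\mathbf x+\mathbf w)=0$ unless $d(\mathbf w,S)>\epsilon$.

With $c=c(t)$, inequality (3) and independence give
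$$
t\,\mathrm E\left|h\Big(\frac{\mathbf X+\mathbf W}{c}\Big)-h\Big(\frac{\mathbf X}{c}\Big)\right|
\le t\Pr(\|\mathbf X\|>\epsilon c)\left[\mathrm E\,\omega\Big(\frac{\|\mathbf W\|}{c}\Big)+\|h\|_\infty\frac{\Pr(d(\mathbf W,S)>\epsilon c)}{\Pr(\|\mathbf X\|>\epsilon c)}\right].
$$
The factor before the bracket stays bounded. In the bracket, the first term tends to zero by bounded convergence and the second by assumption. Finally, $t\,\mathrm Eh(\mathbf X/c)\to\mu(h)$ because $\mathcal U(S)\subset\mathcal U(\{\mathbf 0\})$. ∎

*Proof of Theorem 3.1.* Let $\varphi$ be the identity, $\varphi^+$, $\varphi^{\min}$ or $\varphi^{\max}$, according to the case. It is Lipschitz and positively homogeneous. So for a test function $f$, the function $h=f\circ\varphi$ is bounded and uniformly continuous, and $f(\varphi(\mathbf Z)/c)=h(\mathbf Z/c)$ for $c>0$.

**Step 1: the limit on $\mathbb E$.** If $f\in\mathcal U(\{\mathbf 0\})$, then $h\in\mathcal U(\{\mathbf 0\})$. By (A2), the lemma applies with $(\mathbf X,\mathbf W)=(\mathbf Y,\mathbf V)$ and $S=\{\mathbf 0\}$. It gives the limit measure $\nu\circ\varphi^{-1}$ on $\mathbb E$.

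Since $t\Pr(Y_1>\epsilon b(t))\Pr(Y_2>\epsilon b(t))\to0$ for all $\epsilon>0$, the measure $\nu$ lives on the axes. It lives on $H$ if $Y_2\equiv0$. All four maps fix $H$ pointwise, and $\varphi^{\min}$ sends the vertical axis to $\mathbf 0$. Hence the limit is $\nu$ in (a), (b) and (d), and $\nu^{\min}$ in (c). The latter is non-zero because $\Pr(\|\mathbf Y\|>u)=O(\Pr(Y_1>u))$ in (c).

**Step 2: the limit on $\mathbb E_0$.** Now let $f$ be a test function for $\mathbb E_0$. Take $S$ to be the union of the axes in (a) and (c), and $S=H$ in (b) and (d). The smaller coordinate of $\varphi(\mathbf z)$ equals $d(\mathbf z,S)$, so $h\in\mathcal U(S)$.

In (b) and (d) we have $d(\mathbf Y,S)=Y_2=0$. In (a) and (c), by (A1) and (A4),
$$
\Pr(d(\mathbf Y,S)>u)=\Pr(Y_1>u)\Pr(Y_2>u)\le u^{-\alpha-\alpha^*+o(1)}=o(\Pr(\|\mathbf V\|>u)).
$$
So the lemma applies with $(\mathbf X,\mathbf W)=(\mathbf V,\mathbf Y)$. It gives the limit measure $\nu_0\circ\varphi^{-1}$ on $\mathbb E_0$, which is non-zero because $\varphi(\mathbb E_0)\subset\mathbb E_0$.

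Lastly, (A2) yields $t\Pr(\|\mathbf V\|>\epsilon b(t))\to0$ for each $\epsilon>0$, whereas $t\Pr(\|\mathbf V\|>b_0(t))$ has a positive limit. Thus $b_0(t)<\epsilon b(t)$ eventually, and $b/b_0\to\infty$. ∎

**Remark 3.3.** Our statement differs from the printed one in two places.

(1) In [5], the condition $\nu_0(\mathbb E_0)>0$ is phrased as the absence of asymptotic tail independence, and is used in this sense, as in [7]. We need it only to see that the hidden limit is non-zero. By Step 2 it is necessary for (a).

(2) The formulas for $\nu_0^\bullet$ in [5] have $\mathbf v\in\mathbb E_0$ where (2) has $\mathbf v\in\mathbb E$. This matters only in (b) and (d), and only if $\nu_0$ charges the vertical axis. Since $\varphi^+$ and $\varphi^{\max}$ move that mass to the diagonal, Step 2 shows that it must be counted.

## 4. Asymptotic behavior of risk measures

For a family of functions $g_t:(0,\infty)\to[0,\infty)$ consider the conditions
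$$
\lim_{M\to\infty}\limsup_{t\to\infty}\int_M^\infty g_t(x)\,\mathrm dx=0, \tag{B}
$$
$$
\lim_{M\to\infty}\limsup_{t\to\infty}\left[\int_0^{1/M}+\int_M^\infty\right]g_t(x)\,\mathrm dx=0. \tag{C}
$$
As in [5], a vector $\mathbf X$ is said to satisfy one of them if the family $\Pr(X_1>xt,X_2>t)/\Pr(X_1>t,X_2>t)$ does. The following form of Vitali's theorem is implicit in [4].

**Lemma 4.1.** *Let the $g_t$ be non-increasing and converge almost everywhere to a finite function $g$. Under* (C), *$g$ is integrable and $g_t\to g$ in $L^1(0,\infty)$. Under* (B), *the same holds on $(1,\infty)$.*

*Proof.* On $[1/M,M]$, the function $g_t$ is bounded by its value at any point of convergence to the left of $1/M$. So $g_t\to g$ in $L^1$ on that interval. Let $\epsilon_M$ be the upper limit in (C). By Fatou's lemma, the integral of $g$ outside the interval is at most $\epsilon_M$. Hence $g$ is integrable and $\limsup_t\|g_t-g\|_1\le2\epsilon_M\to0$. Under (B), use $[1,M]$. ∎

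In particular, the inner limits in (B) and (C) then exist, as [5] requires.

### 4.1. MME and MES for additive models

**Theorem 4.2** (cf. [5, Theorem 4.3]). *In Model A assume $\mathrm EZ_1<\infty$ and $1<\alpha_0<1+\alpha^*$. Let $\mathbf X$ be one of the four vectors of Theorem 3.1, under the assumption made for it there, and let $\mu$ be its hidden limit measure. Put $g(x)=\mu((x,\infty)\times(1,\infty))$. Then $\mathbf X$ satisfies* (C), *and as $t\to\infty$,*
$$
\frac{b_0^{\leftarrow}(t)}{t}\,\mathrm E[X_1;X_2>t]\to\int_0^\infty g(x)\,\mathrm dx,\qquad
\frac{b_0^{\leftarrow}(t)}{t}\,\mathrm E[(X_1-t)_+;X_2>t]\to\int_1^\infty g(x)\,\mathrm dx.
$$
*Both limits are positive and finite. If $Y_2\equiv0$ and $\alpha_0<1+\alpha$, the same holds for $\mathbf Z^+$ and $\mathbf Z^{\max}$ with their coordinates interchanged.*

Taking $t=\mathrm{VaR}_{1-p}(X_2)$ and dividing by $\Pr(X_2>t)$ gives the asymptotics of MES and MME for $\mathbf X$.

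*Proof.* Put $W=2\|\mathbf V\|$, so that $X_i\le Y_i+W$ in every case. For $M\ge1$, the function $\psi(x)=x\wedge M^{-1}+(x-M)_+$ is non-decreasing and 1-Lipschitz, with $\psi(0)=0$. Also, $X_2>t$ forces $Y_2>t/2$ or $W>t/2$. Since $Y_1,Y_2,W$ are independent,
$$
\begin{aligned}
\left[\int_0^{1/M}+\int_M^\infty\right]&\Pr(X_1>xt,X_2>t)\,\mathrm dx=\mathrm E[\psi(X_1/t);X_2>t]\\
&\le\frac{\mathrm E(Y_1+W)}{t}\Pr(Y_2>t/2)+\Big(\frac{\mathrm EY_1}{t}+\frac1M\Big)\Pr(W>t/2)+\int_M^\infty\Pr(W>xt)\,\mathrm dx.
\end{aligned}
$$
Here $\mathrm EW<\infty$ because $\alpha_0>1$. Divide by $\Pr(W>t)\in\mathcal{RV}_{-\alpha_0}$. The first term tends to zero since $\alpha_0<1+\alpha^*$, and the rest tends to $2^{\alpha_0}/M+M^{1-\alpha_0}/(\alpha_0-1)$. Both $\Pr(W>t)$ and $\Pr(X_1>t,X_2>t)$ are of order $1/b_0^{\leftarrow}(t)$, so (C) follows.

By (1), Lemma 4.1 applies to $g_t(x)=b_0^{\leftarrow}(t)\Pr(X_1>xt,X_2>t)$ and gives the two limits. They are positive because homogeneity yields
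$$
g(x)\ge(x\vee1)^{-\alpha_0}\mu((1,\infty)^2)>0. \tag{4}
$$
For the interchanged vectors, exchange $Y_1$ and $Y_2$ in this proof and replace $\alpha^*$ by $\alpha$. ∎

**Remark 4.3.** Two restrictions above are not printed in [5, Theorem 4.3].

(1) The condition $\alpha_0>1$ is used in the proof there. It is necessary, because (C) makes $g$ integrable and (4) holds.

(2) For an interchanged vector, the heavy summand $Y_1$ lies in the second coordinate, so the relevant index is $\alpha$. If $\alpha_0>1+\alpha$, then (C) fails. Indeed, for $t\ge M$,
$$
\mathrm E[\psi(X_1/t);X_2>t]\ge t^{-1}\mathrm E(V_2\wedge1)\Pr(Y_1>t)=t^{-1-\alpha+o(1)},
$$
which is of larger order than $\Pr(X_1>t,X_2>t)$.

The subscripts in part (b) of that theorem also disagree with the decompositions in its proof. We have followed the decompositions.

### 4.2. MME and MES for copula models

Part (a) of the next theorem is the limit statement of [5, Theorem 4.10], whose condition (E) is (C) for the family $G_t$. The assumptions $\mathrm EZ_1<\infty$, $\alpha\ge1$, $\tau\ge1$ and $s^{\kappa-1}\ell(s)\to0$ made there are not needed.

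**Theorem 4.4.** *Let $\mathbf Z$ have continuous margins with $\overline F_1\in\mathcal{RV}_{-\alpha}$, $\alpha>0$. Let its survival copula have upper tail order pair $(\kappa,\tau)$ and upper tail order function $T$. Let $F_2^*$ be a continuous distribution function with $\overline{F_2^*}(t)/\overline F_1(t)^\tau\to\eta\in(0,\infty)$. With $t_p=F_2^{*\leftarrow}(1-p)$, define*
$$
G_t(x)=\frac{\widehat C(\overline F_1(xt),\overline{F_2^*}(t))}{\widehat C(\overline F_1(t),\overline{F_2^*}(t))},\qquad
a(1/p)=\frac{p}{t_p\,\widehat C(p^{1/\tau},p)},\qquad g(x)=T(\eta^{-1/\tau}x^{-\alpha},1).
$$
*Then $a\in\mathcal{RV}_{(\kappa\alpha-\tau\alpha-1)/(\tau\alpha)}$, and the following hold as $p\downarrow0$.*

(a) *If $G_t$ satisfies* (C), *then $a(1/p)\,\mathrm{MES}(p)\to\int_0^\infty g(x)\,\mathrm dx\in(0,\infty)$.*

(b) *If $F_2^*=F_2$ and $G_t$ satisfies* (B), *then $a(1/p)\,\mathrm{MME}(p)\to\int_1^\infty g(x)\,\mathrm dx\in(0,\infty)$.*

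*Proof.* As functions of $1/p$, the factors $p$, $t_p$ and $\widehat C(p^{1/\tau},p)$ are regularly varying with indices $-1$, $1/(\tau\alpha)$ and $-\kappa/\tau$. This gives the index of $a$.

Put $s=p^{1/\tau}$ and $g_p(x)=\widehat C(\overline F_1(xt_p),s^\tau)/\widehat C(s,s^\tau)$. As $F_2$ is continuous, $\Pr(Z_1>z\mid Z_2>\mathrm{VaR}_{1-p}(Z_2))=\widehat C(\overline F_1(z),p)/p$. Integrating over $z=xt_p$ gives
$$
a(1/p)\,\mathrm{MES}(p)=\int_0^\infty g_p(x)\,\mathrm dx,\qquad\text{and, if }F_2^*=F_2,\qquad a(1/p)\,\mathrm{MME}(p)=\int_1^\infty g_p(x)\,\mathrm dx.
$$
Since $\overline{F_2^*}(t_p)=s^\tau$, we have $\overline F_1(xt_p)/s\to y:=\eta^{-1/\tau}x^{-\alpha}$. By monotonicity of $\widehat C$, all limit points of $g_p(x)$ lie between $T(y-,1)$ and $T(y+,1)$. Thus $g_p\to g$ outside a countable set, and $g_p(1)$ stays bounded.

Now $g_p=g_p(1)G_{t_p}$ inherits (C) or (B), and Lemma 4.1 gives both limits. They are positive because $T(\cdot,1)$ is non-decreasing and $T(y,1)\ge T(y,y^\tau)=y^\kappa$ for $y\le1$. ∎

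Theorem 4.10 of [5] also asserts that $(\kappa-\tau)\alpha<1$. If $Z_1$ is bounded below by a positive constant, then so is $\mathrm{MES}(p)$. In that case (a) shows that $a$ is bounded at infinity, whence $(\kappa-\tau)\alpha\le1$. The next example shows that equality can occur, and that without the lower bound even the weak inequality can fail.

**Example 4.5.** Let $\Pr(R>u)=u^{-2}$ for $u\ge1$. Let $\xi\ge1$ have a continuous tail in $\mathcal{RV}_{-\beta}$ with $\beta>2$, and let $w:[1,\infty)\to(0,2]$ be strictly decreasing. Let $\mathbf Z$ be the equal mixture of $(\xi,\xi)$, $(R,w(R))$ and $(w(R),R)$.

The margins are equal and continuous, with tail asymptotic to $u^{-2}/3$. For $u,v\ge2$ we have $\Pr(Z_1>u,Z_2>v)=\Pr(\xi>u\vee v)/3$. Hence $\alpha=2$, $\tau=1$, $\kappa=\beta/2$ and $T(x,y)=(x\wedge y)^\kappa$, so $(\kappa-\tau)\alpha=\beta-2$. For $F_2^*=F_2$ and $t\ge2$,
$$
G_t(x)=\frac{\Pr(\xi>(x\vee1)t)}{\Pr(\xi>t)}+\frac{\Pr(w(R)>xt,R>t)}{\Pr(\xi>t)}.
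$$
The first summand satisfies (C) by Karamata's theorem. The second has integral $\mathrm E[w(R);R>t]/(t\Pr(\xi>t))$, which tends to zero in both of the following cases.

- If $\Pr(\xi>u)=u^{-3}(1+\log u)$ and $w(r)=1+1/r$, then $Z_1\ge1$ and $(\kappa-\tau)\alpha=1$.
- If $\Pr(\xi>u)=u^{-4}$ and $w(r)=r^{-2}$, then $(\kappa-\tau)\alpha=2$.

Both cases satisfy every hypothesis of [5, Theorem 4.10].

**Remark 4.6.** For the MME, [5, Theorem 4.8] assumes a condition (D), which is (B) for the functions $\widehat C(x^{-\alpha}s,s^\tau)/\widehat C(s,s^\tau)$ as $s\downarrow0$. Its proof uses a bound
$$
\overline F_1(xt)\le Lx^{-\alpha}\overline F_1(t)\qquad\text{for all }x\ge1\text{ and large }t.
$$
Under this bound, $g_p(x)\le\widehat C(L'x^{-\alpha}s,s^\tau)/\widehat C(s,s^\tau)$ for a constant $L'$. So (D) gives (B) for $g_p$, and the proof of Theorem 4.4(b) applies. The bound holds if $\overline F_1(t)\sim Kt^{-\alpha}$, but it does not follow from regular variation. Without it the conclusion can fail, as we now show.

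**Example 4.7.** Take $R$ as above and $\Pr(\xi>u)=u^{-3}$ for $u\ge1$. Let $n_k=2^{2^k}$ and $\Pr(N=n_k)=c\,n_k^{-4}/k$ for $k\ge1$, and let $U$ be uniform on $(1,2)$ and independent of $N$. Let $\mathbf Z^\circ$ be the equal mixture of $(\xi,\xi)$, $(R,1/R)$, $(1/R,R)$ and $(N^2U,NU)$.

We have $\Pr(N>u)=o(u^{-4})$ and $\mathrm E[N^2;N>u]=o(u^{-2})$. Hence both margins of $\mathbf Z^\circ$ have tails asymptotic to $u^{-2}/4$, the copula has $\tau=1$, $\kappa=3/2$ and $T(x,y)=(x\wedge y)^{3/2}$, and $\mathbf Z^\circ$ satisfies (B). Since the tails are asymptotically powers, (D) follows with $\alpha=2$.

Obtain $\mathbf Z$ by applying $\phi(u)=u\exp\sqrt{\log(1+u)}$ to both coordinates. The copula is unchanged, and the margins are tail-equivalent with index $-2$, so all hypotheses of [5, Theorem 4.8] hold. For $p=\Pr(Z_2^\circ>u)$,
$$
p\,\mathrm{MME}(p)=m(u):=\mathrm E[(Z_1-\phi(u))_+;Z_2^\circ>u].
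$$
The event $N=n_k$ gives $m(n_k)\ge c'\phi(n_k^2)n_k^{-4}/k$ for some $c'>0$. At $u=2n_k$ only $\xi$ and the event $N\ge n_k^2$ contribute, so $m(2n_k)=O(\phi(n_k)n_k^{-3})$. Therefore $m(n_k)/m(2n_k)\to\infty$, while the ratio of the corresponding values of $p$ tends to $4$. Thus $\mathrm{MME}(p)$ is not regularly varying in $1/p$, and no regularly varying normalization gives a positive finite limit.

## 5. Conclusion

In Model A, ordinary and hidden regular variation are two instances of inequality (3). For the first limit, $\mathbf V$ is negligible because it stays near the origin on the scale of $\mathbf Y$. For the second, $\mathbf Y$ is negligible because it stays near the axes on the scale of $\mathbf V$. Under the integrability conditions of Section 4, the risk limits then need only the convergence of integrals of monotone functions. The proof of Lemma 3.2 does not use the dimension, so it is also available for systems with more than two components.
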